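\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Global Minima on Sequentially Separable Data:\\ A Proof Without Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen and Mu\~noz Ewald on zero loss ReLU
classifiers for sequentially linearly separable data, including their formulas for the
weights and biases and the degeneracy of the minimum. The geometry of cones is replaced by
one observation: the cumulative weights converge to rank one matrices, for which the signs
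of all neurons can be read off. If the form of the weights is left free, a telescoping sum
shows that two hidden layers of width $Q-1$ are enough for $Q$ classes.
\end{abstract}

\section{Introduction}

A neural network whose weights can be written down from the geometry of its training data
is one whose layers can be understood. \citet{CE25} found such networks for $Q$ classes in
$\R^M$, $Q\le M$, which can be cut off by hyperplanes one after another. Their main theorem
makes two assertions: a ReLU network with $Q$ hidden layers of width $M$ has a degenerate
minimum of cost zero, and this minimum is reached at weights of a prescribed form, given by
angles, normal vectors and base points. The proof rewrites the network as a composition of
truncation maps, replaces each hyperplane by a pair of circular cones, and shrinks these
into the largest circular cones contained in the positive and negative orthants.

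In this work, we prove the theorem without any cones. The first assertion alone follows
from a single formula, which also lowers the depth.

\begin{thm*}[Proposition \ref{prop}, informal]
If every class is linearly separable from the union of the later ones, then any ReLU
architecture with at least two hidden layers, all of width at least $Q-1$, has a degenerate
minimum of cost zero.
\end{thm*}

Our main purpose is to prove the complete statement, prescribed weights included.

\begin{thm*}[Theorem \ref{main}, informal; due to \citealp{CE25}]
On sequentially linearly separable data, the network with $Q$ hidden layers of width $M$
built from the normals and base points of the separating hyperplanes, and from angles
$\theta_1,\dots,\theta_Q$ near $\pi$, is a degenerate minimizer of cost zero.
\end{thm*}

Here is the idea. At the endpoint $\theta_\ell=\pi$, all the neurons of layer $\ell$ compute
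the same function, a positive multiple of the signed distance to the $\ell$-th hyperplane.
The hypothesis on the data is exactly a list of signs for this function, and finitely many
strict inequalities remain true for $\theta_\ell$ near $\pi$, where the weights are
invertible. Once the signs are known, the path of a training point through the network fits
on one line. That path is necessarily the one found by Chen and Mu\~noz Ewald, because the
statement fixes the network. What we remove is the apparatus used to establish it.

\subsection{Related Work}

None of the results mentioned here is used in our proofs.

The description of \textbf{ReLU layers through cones} was used by \citet{CE23} for
clustered data, and by \citet{CE25} for the theorem at hand. The definitions in Sections
\ref{sec:cum} and \ref{sec:main} come from the latter paper, as does the idea of perturbing
the base points to make them independent. \citet{VLL23} and \citet{E25} describe a layer
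completely as a projection onto a polyhedral cone. For the step involving a separating
hyperplane, \citet{E25} refers back to \citet{CE25}, whose proof is the only one of the
full theorem that we know.

The \textbf{collapse of one set by one layer}, with a second set kept intact, is older.
\citet[Lemma 16]{BD20} obtain it for strictly separated compact sets, by changes of
coordinates which place them in opposite orthants. The idea of replacing a separating
hyperplane by several nearby ones with independent normals appears in the work of
\citet{H20,H22}. Our limit argument recognizes the prescribed weights as an instance of it.

Finally, cutting off data by successive hyperplanes is the principle of \textbf{threshold
decision lists} \citep{MGR90,A04}. Proposition \ref{prop} implements such a list with the
two-layer ReLU indicators of polyhedra found, for example, in \citet{LMY24}. Here the
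polyhedra are nested, so they share their first-layer neurons and the output telescopes.

\subsection{Outline of Paper}

Sections \ref{sec:setting} and \ref{sec:cum} contain the definitions needed to state the
results. Section \ref{sec:two} treats two hidden layers. Section \ref{sec:main} contains the
whole proof of Theorem \ref{main}, and does not depend on Section \ref{sec:two}. Section
\ref{sec:rmk} adds two complements, on the angles and on the base points.

\section{Setting and Notation}\label{sec:setting}

A network with $L$ layers and widths $d_0=M,d_1,\dots,d_L=Q$ sends $x^{(0)}=x\in\R^M$ to
\begin{align*}
  x^{(\ell)}&=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^{d_\ell},\qquad \ell=1,\dots,L-1,\\
  x^{(L)}&=W_Lx^{(L-1)}+b_L\in\R^Q,
\end{align*}
where $\sigma(t)=\max(t,0)$. Both $\sigma$ and inequalities between vectors are understood
coordinate by coordinate. The training data consists of finite nonempty classes
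$\X_1,\dots,\X_Q\subset\R^M$, with means $\bar x_j$ and labels $y_j\in\R^Q$. We put
$Y=[y_1\cdots y_Q]$. Neither the means nor the labels need to be linearly independent.
The cost is
\[
  \mathcal C=\frac12\sum_{j=1}^Q\sum_{x\in\X_j}|x^{(L)}-y_j|^2 .
\]
A global minimizer is \emph{degenerate} if it belongs to a nonconstant continuous family of
global minimizers. We write $e_j$ for standard basis vectors and $P^+$ for the
Moore--Penrose inverse. If $P$ has independent columns, then $P^+=(P^TP)^{-1}P^T$.

\section{Cumulative Parameters and Rank One Limits}\label{sec:cum}

Deleting $\sigma$ from the first $\ell$ layers leaves an affine map $A_\ell$, given by
\begin{equation}\label{cum}
  A_0(z)=z,\qquad A_\ell(z)=W_\ell A_{\ell-1}(z)+b_\ell=:W^{(\ell)}z+b^{(\ell)}.
\end{equation}
Its coefficients are the \emph{cumulative parameters}. Any choice of these with
$W^{(1)},\dots,W^{(L-1)}$ invertible determines a unique network, in which the affine part
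of layer $\ell$ is $A_\ell\circ A_{\ell-1}^{-1}$. For such a network, we write
$x^{(\tau,\ell)}:=A_\ell^{-1}(x^{(\ell)})$.\footnote{By \eqref{cum},
$x^{(\tau,\ell)}=(A_\ell^{-1}\circ\sigma\circ A_\ell)(x^{(\tau,\ell-1)})$, which is the
definition in \citet{CE25}. We need this notation only to state their formula for the last
layer.}

Let $u=M^{-1/2}(1,\dots,1)^T\in\R^M$. For $\theta\in(0,\pi)$, define
\[
  W_\theta=uu^T+\lambda(\theta)\,(I-uu^T),\qquad
  \lambda(\theta)=\min\Big\{1,\frac{\cot(\theta/2)}{\sqrt{M-1}}\Big\},
\]
with $W_\theta=1$ if $M=1$.\footnote{\citet{CE25} write the same matrix as
$\tilde R\operatorname{diag}(1,\lambda,\dots,\lambda)\tilde R^T$, with $\tilde R$
orthogonal and $\tilde Re_1=u$.} The formula for $\lambda$ plays no role in the proof. We
use only that $W_\theta$ is invertible, that it is continuous in $\theta$, and that
\begin{equation}\label{limit}
  W_\theta\longrightarrow uu^T\qquad\text{as }\theta\to\pi .
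\end{equation}

\section{Nested Polyhedra and Depth Reduction}\label{sec:two}

When we are free to choose the weights, all the hyperplanes can be placed in one layer.

\begin{prop}\label{prop}
Let $Q\ge2$, and suppose that for each $k<Q$ some hyperplane strictly separates $\X_k$ from
$\X_{k+1}\cup\dots\cup\X_Q$. Then every architecture with $L\ge3$ and
$d_1,\dots,d_{L-1}\ge Q-1$ has a degenerate global minimizer with $\mathcal C=0$.
\end{prop}

\begin{proof}
As the classes are finite, rescaling the equations of the hyperplanes gives affine functions
$f_k$ with $f_k\ge1$ on $\X_k$ and $f_k\le0$ on all later classes. Put
\[
  g_k(x)=\sigma\Big(1-\sum_{i=1}^k\sigma(f_i(x))\Big),\qquad
  F(x)=y_1+\sum_{k=1}^{Q-1}g_k(x)\,(y_{k+1}-y_k).
\]
Let $x\in\X_j$. If $k<j$, every term of the inner sum vanishes, so $g_k(x)=1$. If $k\ge j$,
the term $i=j$ is at least $1$, so $g_k(x)=0$. Hence $F(x)$ telescopes to $y_j$.

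The map $F$ is a network with two hidden layers of width $Q-1$. Extra neurons get zero
weights, and extra hidden layers copy the nonnegative numbers $g_k(x)$. Replacing $f_1$ by
$cf_1$, $c\ge1$, gives a family of minimizers.
\end{proof}

In particular, this covers $L=Q+1$ and $d_1=\dots=d_Q=M\ge Q$. Given the labels, the
minimizer is described by the $(Q-1)(M+1)$ coefficients of the $f_k$.

\section{Sequentially Separable Data and Prescribed Weights}\label{sec:main}

\begin{defi}\label{sls}
The data is \emph{sequentially linearly separable} if, after reordering the classes, there
are base points $p_\ell\in\R^M$ and unit normals $h_\ell\in\R^M$, $\ell=1,\dots,Q$, with
\begin{equation}\label{sep}
  \langle h_\ell,z-p_\ell\rangle\;
  \begin{cases}
    <0,& z\in\X_\ell,\\
    >0,& z\in\{p_1,\dots,p_{\ell-1}\}\cup\X_{\ell+1}\cup\dots\cup\X_Q .
  \end{cases}
\end{equation}
\end{defi}

\begin{thm}[\citealp{CE25}, Section 5]\label{main}
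Let $Q\le M$, and let the data be sequentially linearly separable. Then the base points in
\eqref{sep} can be chosen linearly independent. Fix any such choice, and any
$R_\ell\in O(M)$ with $R_\ell h_\ell=u$. For all $\theta_1,\dots,\theta_Q<\pi$ close enough
to $\pi$, the network with $L=Q+1$ layers, widths $d_0=\dots=d_Q=M$, $d_{Q+1}=Q$, and
cumulative parameters
\begin{align*}
  W^{(\ell)}&=W_{\theta_\ell}R_\ell,&
  b^{(\ell)}&=-W^{(\ell)}p_\ell\qquad(\ell=1,\dots,Q),\\
  W^{(Q+1)}&=Y\big[\bar x_1^{(\tau,Q)}\cdots\bar x_Q^{(\tau,Q)}\big]^+,&
  b^{(Q+1)}&=0
\end{align*}
has $\mathcal C=0$. This global minimum is degenerate: the same formulas give
$\mathcal C=0$ after any sufficiently small change of
$(\theta_\ell,R_\ell,p_\ell)_{\ell=1}^Q$.
\end{thm}

\begin{proof}
\textbf{Base points.}
Replace each $p_j$ by $p_j+te_j$. The finitely many strict inequalities \eqref{sep} persist
for small $t$. The top $Q\times Q$ minor of $P=[p_1\cdots p_Q]$ becomes a monic polynomial
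in $t$, so it is nonzero for small $t\neq0$. This proves the first claim.

\medskip
\textbf{Signs.}
By \eqref{limit} and $R_\ell^Tu=h_\ell$, as $\theta_\ell\to\pi$ we have
\[
  A_\ell(z)=W_{\theta_\ell}R_\ell(z-p_\ell)\longrightarrow
  \langle h_\ell,z-p_\ell\rangle\,u .
\]
Since $u>0$, for $\theta_\ell$ near $\pi$ every coordinate of $A_\ell(z)$ has the sign given
in \eqref{sep}, at each of the finitely many points listed there. That is, for all $j$ and
all $x\in\X_j$,
\begin{equation}\label{signs}
  A_\ell(x)>0\ \ (1\le\ell<j),\qquad A_j(x)<0,\qquad A_\ell(p_j)>0\ \ (j<\ell\le Q).
\end{equation}
By averaging, \eqref{signs} also holds for $x=\bar x_j$.

\medskip
\textbf{Conclusion of proof.}
By \eqref{cum}, hidden layer $\ell$ sends $A_{\ell-1}(z)$ to $\sigma(A_\ell(z))$ for every
$z$, and the last layer sends $A_Q(z)$ to $A_{Q+1}(z)$. So by \eqref{signs}, the path of any
$x\in\X_j\cup\{\bar x_j\}$ through the network is
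\begin{equation}\label{path}
  x=A_0(x)\mapsto\cdots\mapsto A_{j-1}(x)\mapsto 0=A_j(p_j)\mapsto\cdots\mapsto
  A_Q(p_j)\mapsto A_{Q+1}(p_j).
\end{equation}
Taking $x=\bar x_j$ gives $\bar x_j^{(\tau,Q)}=p_j$, so $W^{(Q+1)}=YP^+$. The output on
$\X_j$ is therefore $A_{Q+1}(p_j)=YP^+Pe_j=y_j$, and $\mathcal C=0$.

This computation used only \eqref{signs} and the independence of the $p_j$, which are open
conditions on $(\theta_\ell,R_\ell,p_\ell)_{\ell=1}^Q$. The resulting continuous family of
minimizers is nonconstant, because the network determines $p_\ell=A_\ell^{-1}(0)$.
\end{proof}

Thus the angles, the normals $h_\ell=R_\ell^Tu$ and the base points can all be varied.
Letting each $p_\ell$ run along a short segment, with parameter $\mu_\ell\in(0,1)$, gives
the description by triples $(\theta_\ell,h_\ell,\mu_\ell)$ in the informal statement of
\citet{CE25}.

\section{Additional Remarks}\label{sec:rmk}

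Neither remark is needed for Theorem \ref{main}. In both, $M\ge Q\ge2$.

\subsection{Range of Angles}

The proof of \citet{CE25} allows any $\theta_\ell$ for which each vector $z-p_\ell$ in
\eqref{sep} makes an angle at most $\theta_\ell/2$ with $h_\ell$ or with $-h_\ell$. To
recover this range, replace the limit by the Cauchy--Schwarz inequality. Dropping the index
$\ell$, write $z-p=ah+w$ with $w\perp h$ and $|w|\le|a|\tan(\theta/2)$. Then
$A(z)=au+\lambda Rw$. Since $Rw\perp u$,
\[
  \lambda|(Rw)_i|=\lambda\,\big|\langle Rw,\,e_i-u/\sqrt M\rangle\big|
  \le\lambda|w|\sqrt{\tfrac{M-1}{M}}\le\frac{|a|}{\sqrt M}=|a|u_i .
\]
Hence \eqref{signs} holds with weak inequalities, which is all that \eqref{path} requires.

\subsection{Base Points and Number of Parameters}

Definition \ref{sls} appears to ask for more than the hypothesis of Proposition \ref{prop},
but for $Q\le M$ the two are equivalent up to the order of the classes. Under that
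hypothesis, choose $\phi_\ell(z)=\langle h_\ell,z\rangle-c_\ell$, $\ell=1,\dots,Q$, negative
on $\X_\ell$ and positive on all later classes. After perturbing $h_\ell$ to
$h_\ell+te_\ell$ and rescaling, we may assume that the $h_\ell$ are independent unit
vectors. The matrix $H$ with rows $h_\ell^T$ then satisfies $HH^+=I$. With
$c=(c_1,\dots,c_Q)^T$, $\one=(1,\dots,1)^T\in\R^Q$ and $s>0$, put
\[
  p_j=H^+\big(c+s(\one-e_j)\big).
\]
Then $\phi_j(p_j)=0$ and $\phi_\ell(p_j)=s$ for $\ell\ne j$, which gives \eqref{sep}. The
$p_j$ are independent for large $s$, because $HP=c\one^T+s(\one\one^T-I)$ and $\one\one^T-I$
is invertible.

Take $R_\ell$ to be the reflection exchanging $h_\ell$ and $u$, or the identity if they are
equal. Given the labels, the network of Theorem \ref{main} is now determined by $Q$
oriented hyperplanes, $Q$ angles and $s$. This makes $Q(M+1)+1$ parameters, within the count
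$Q(M+2)$ announced by \citet{CE25}.

\end{document}
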